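\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\esp{\mathbb E}
\def\pr{\mathbb P}
\def\Rset{\mathbb R}
\def\rmd{\mathrm d}
\def\var{\mathrm{var}}
\def\re{\operatorname{Re}}
\def\dist{\operatorname{dist}}
\newcommand\ind[1]{\mathbf 1_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Conditioning on an Extreme Event: When the scaling exponent of a random scale model can be estimated at nearly the parametric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study positive random vectors of the form $X=RZ$, $Y=X^\kappa U$, where $R$ is heavy tailed and independent of $(Z,U)$, and $\log Z$, $\log U$ are square integrable. All distributions are unknown, including the dependence between $Z$ and $U$. The exponent $\kappa$ gives the order of $Y$ when $X$ is extreme.

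If $Z$ and $1/R$ are bounded and $R$ has a finite positive moment index, we estimate $\kappa$ at the rate $n^{-1/2}$, with asymptotic normality when $U$ is nondegenerate given $X$. No threshold, second order condition or knowledge of the tail index is needed. If $Z$ and $1/R$ are sub-Weibull and $R$ is regularly varying, the rate is $n^{-1/2+o(1)}$.

The condition on $Z$ is sharp: for every tail bound that is not sub-Weibull, there is a class of uniformly regularly varying $R$ on which no polynomial rate is attainable. On classes with slow second order convergence, estimators that use only the extreme observations attain no polynomial rate, even for bounded $Z$.
\end{abstract}

\section{Introduction}
Let $(X,Y)$ be a positive random vector whose first component is regularly varying with index $-\alpha$, and let $(X_j,Y_j)$, $j=1,\ldots,n$, be i.i.d.\ copies. We want to estimate $\pr(Y>y\mid X>x)$ at a level $x$ that may lie far beyond the data.

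When the vector is regularly varying and extremally dependent, $Y$ is of order $x$. For this case Kulik and Tong \cite{KT}, building on \cite{BS}, replaced the count of joint exceedances by a \textit{quasi-spectral} estimator. At the end of their paper they point out that extremal independence calls for another scaling. In the conditional models of \cite{HR,KS}, with a power normalisation, $Y$ is of order $x^\kappa$, and $\kappa$ is called the \textit{conditional scaling exponent}. The corresponding estimator of $\lim_{x\to\infty}\pr(Y>yx^\kappa\mid X>x)$ is
\begin{align}\label{eq:qs}
\hat T_n(y;\kappa)=\frac1k\sum_{j=1}^n\left(\frac{Y_j}{yX_j^{\kappa}}\wedge1\right)^{\hat\alpha/\kappa}\ind{X_j>X_{n:n-k}}\;,
\end{align}
where $X_{n:1}\le\cdots\le X_{n:n}$ are the order statistics and $\hat\alpha$ estimates $\alpha$. The estimator of \cite{KT} is the case $\kappa=1$.

In practice $\kappa$ is unknown. For equal marginals it separates extremal dependence ($\kappa=1$) from extremal independence ($\kappa<1$). Moreover, an error in $\kappa$ is multiplied by $\log x$ when one extrapolates to the level $x$. The estimators of the normalisation known to us, such as those in \cite{HT,FS,KT2}, use the $k=o(n)$ largest observations. Their rates, where available, are governed by $k$ and depend on second order conditions.\\

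We show that much more is possible in the random scale model
\begin{align}\label{eq:model}
X=RZ\;,\qquad Y=X^\kappa U\;,\qquad R\text{ independent of }(Z,U)\;.
\end{align}
Here $R$ is a heavy tailed common factor and $Z$ has a lighter tail. Neither the law of $R$ nor the joint law of $(Z,U)$ is specified. For $\kappa=1$ these are the random scale constructions studied in \cite{EOW}. Assuming that $\log Z$ and $\log U$ are square integrable, we prove the following.
\begin{enumerate}
\item If $Z$ and $1/R$ are bounded, and some but not all positive moments of $R$ are finite, then $\kappa$ can be estimated at the rate $n^{-1/2}$ (Theorem \ref{th:rate}). If also $\var(\log U\mid X)>0$ almost surely, there is an asymptotically normal estimator (Theorem \ref{th:clt}). In the same model the tail index has no uniform rate of estimation.
\item If $Z$ and $1/R$ are sub-Weibull and $\pr(R>x)=x^{-\alpha+o(1)}$, then the rate is $n^{-1/2+o(1)}$ (Theorem \ref{th:rate}).
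\item Let $R\ge1$ and prescribe a bound on the tail of $Z$. If the bound is sub-Weibull, the rate $n^{-1/2+o(1)}$ holds on each of the uniformly regularly varying classes of Section \ref{sec:lower}. Otherwise there is such a class on which no estimator has a polynomial rate (Theorem \ref{th:sharp}). In particular, bounding all moments of $Z$ need not be enough.
\item If the class allows second order convergence slower than every power, then no estimator based on the $o(n)$ largest observations has a polynomial rate on it. This holds even if $Z$ is bounded and $\alpha$ is known (Theorem \ref{th:tail}).
\end{enumerate}
In the first two cases, if $R$ is regularly varying and $\kappa>0$, estimation of $\kappa$ has no first order effect on (\ref{eq:qs}) whenever $k\le n^{1-\eta}$ for some $\eta>0$ (Corollary \ref{cor:cond}).\\

The use of the whole sample for tail dependence appears in \cite{KKP} for elliptical distributions, where $\kappa=1$ and the angular structure is parametric. On the logarithmic scale, (\ref{eq:model}) is a linear errors-in-variables model. The classical identification theory \cite{Rei} takes the two errors to be independent or jointly normal, and efficient $\sqrt n$-consistent estimators for normal errors are given in \cite{BR}. Here the errors are arbitrarily dependent and we identify the slope through the tail of $R$. Parameters identified at infinity often admit no $\sqrt n$-consistent estimator \cite{Cha}.

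Our criterion adapts the cross-relation method of blind deconvolution \cite{XLTK}. Analyticity of a light tailed component is also the basis of \cite{GLL}, for a different model and with logarithmic rates. The main step here is a quantitative version of the Pringsheim--Landau theorem for the logarithmic derivative of a Mellin transform (Lemma \ref{lem:stab}).\\

Section \ref{sec:prel} introduces the model and the identity behind the estimator. Section \ref{sec:main} states the upper and lower bounds. Section \ref{sec:cond} returns to the conditional tail distribution and Section \ref{sec:ex} contains two examples. The longer proofs are in Section \ref{sec:tech}, and Section \ref{sec:comments} lists limitations and open questions.

\section{Preliminaries}\label{sec:prel}
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For complex functions on the imaginary axis we set
\begin{align*}
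\langle f_1,f_2\rangle=\re\int_{\Rset}f_1(it)\overline{f_2(it)}\,\frac{\rmd t}{\pi(1+t^2)}\;,\qquad \|f\|^2=\langle f,f\rangle\;,
\end{align*}
and denote the resulting real Hilbert space by $\mathbb H$. The letters $c$ and $C$ stand for positive constants that may change from line to line. The sample is i.i.d., except in Section \ref{sec:sv}.

\subsection{Random scale models}
\begin{definition}
Let $B\ge1$ and $\gamma\ge0$. A pair $(Z,U)$ of positive random variables is admissible if
\begin{align*}
\|Z\|_p\le Bp^\gamma\quad\text{for all }p\ge1\;,\qquad \|\log Z\|_2\le B\;,\qquad\|\log U\|_2\le B\;.
\end{align*}
The class $\mathcal M(B,\gamma)$ consists of the models (\ref{eq:model}) with $\kappa\in\Rset$, an admissible $(Z,U)$, and $R>0$ such that $\|1/R\|_p\le Bp^\gamma$ for all $p\ge1$.
\end{definition}
For $\gamma=0$ the conditions on the $p$-th moments say that $Z\le B$ and $R\ge1/B$. The condition on $\|Z\|_p$ holds for some $B,\gamma$ exactly when $Z$ is \textit{sub-Weibull}, that is, $\pr(Z>z)\le\exp(-z^c)$ for some $c>0$ and all large $z$.

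We use two notions of a heavy tail.
\begin{itemize}
\item[(H0)] The moment index $\alpha=\sup\{s\ge0:\esp R^s<\infty\}$ lies in $(0,\infty)$.
\item[(H1)] There are $\alpha\in(0,\infty)$ and a nondecreasing function $\omega(t)=o(t)$ such that $|\log\pr(R>e^t)+\alpha t|\le\omega(t)$ for all $t\ge0$.
\end{itemize}
Regular variation of $R$ with index $-\alpha$ implies (H1), and (H1) implies (H0).

\subsection{Quasi-spectral decomposition}
\begin{proposition}\label{prop:qs}
Consider a model in $\mathcal M(B,\gamma)$ in which $R$ is regularly varying with index $-\alpha<0$. Given $X>x$, the vector $(X/x,Y/X^\kappa)$ converges in distribution, as $x\to\infty$, to $(V,\Theta)$. Here $V$ and $\Theta$ are independent, $\pr(V>v)=v^{-\alpha}$ for $v\ge1$, and $\esp f(\Theta)=\esp[Z^\alpha f(U)]/\esp Z^\alpha$. If $\kappa>0$, then
\begin{align}\label{eq:T}
T(y):=\lim_{x\to\infty}\pr(Y>yx^\kappa\mid X>x)=\esp\left[\left(\frac\Theta y\wedge1\right)^{\alpha/\kappa}\right]\;.
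\end{align}
\end{proposition}
\begin{proof}
For a bounded $f\ge0$, apply Breiman's lemma \cite{Bre} under the measure $f(U)\,\rmd\pr$. This gives $\esp[f(U)\ind{X>vx}]/\pr(R>x)\to v^{-\alpha}\esp[Z^\alpha f(U)]$, which is the first claim. Hence $T(y)=\pr(V^\kappa\Theta>y)$, and conditioning on $\Theta$ gives (\ref{eq:T}).
\end{proof}
Taking $Z=1$ shows that every law of $\Theta$ with $\esp\log^2\Theta<\infty$ occurs for some $B$. In general $U=Y/X^\kappa$ depends on $X$ at all finite levels, and this is the source of bias in threshold methods.

\subsection{Representation of the scaling exponent}
For $0\le\re s<\alpha$ and $\lambda\in\Rset$ define
\begin{align*}
\rho(s)=\esp R^s\;,\qquad M(s)=\esp X^s\;,\qquad L_\lambda(s)=\esp\left[X^s\log(Y/X^\lambda)\right]\;.
\end{align*}
The function $\rho$ is also defined for $\re s<0$. Let $\mathcal Q$ be the set of all pairs $(g,h)$ of the form
\begin{align*}
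g(s)=\esp[\tilde Z^s\log\tilde U]\;,\qquad h(s)=\esp\tilde Z^s\;,\qquad(\tilde Z,\tilde U)\text{ admissible}\;.
\end{align*}
These functions are analytic for $\re s>0$ and continuous for $\re s\ge0$. On the imaginary axis $|h|\le1$ and $|g|\le B$.

Let $(g_0,h_0)$ be the pair of the true $(Z,U)$. Then $M=\rho h_0$, $L_\kappa=\rho g_0$ and $L_\lambda=L_\kappa+(\kappa-\lambda)M'$. Consequently
\begin{align}\label{eq:id}
L_\lambda h-Mg=(\kappa-\lambda)M'h+\rho\,(g_0h-h_0g)\;.
\end{align}
The left side vanishes for $\lambda=\kappa$ and $(g,h)=(g_0,h_0)$. If it vanished for some $\lambda\ne\kappa$, then $M'/M$, and hence $M$, would extend analytically through $s=\alpha$. This is impossible for the Mellin transform of a positive measure at its abscissa of convergence. Our rates come from a quantitative form of this argument.

\section{Estimation of the scaling exponent}\label{sec:main}
Let $\hat M(s)=n^{-1}\sum_{j=1}^nX_j^s$ and $\hat L_\lambda(s)=n^{-1}\sum_{j=1}^nX_j^s\log(Y_j/X_j^\lambda)$, and put
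\begin{align*}
\mathcal C_n(\lambda)=\inf_{(g,h)\in\mathcal Q}\|\hat L_\lambda h-\hat Mg\|\;.
\end{align*}
Choose $\hat\kappa\in\Rset$ and $(\hat g,\hat h)\in\mathcal Q$ such that
\begin{align*}
\|\hat L_{\hat\kappa}\hat h-\hat M\hat g\|\le\inf_\lambda\mathcal C_n(\lambda)+1/n\;.
\end{align*}
A measurable choice exists, since one may search a countable dense subset of $\Rset\times\mathcal Q\subset\Rset\times\mathbb H^2$. The estimator uses the upper bounds $B$ and $\gamma$ and nothing else.

\begin{theorem}\label{th:rate}
Consider a model in $\mathcal M(B,\gamma)$ and one of the following cases:
\begin{enumerate}
\item[(i)] $\gamma=0$, {\rm(H0)} holds, and $r_n=n^{-1/2}$;
\item[(ii)] $\gamma>0$, {\rm(H1)} holds, and $r_n=n^{-1/2}\exp\{(\log n)^\eta\}$ for an arbitrary $\eta\in(0,1)$.
\end{enumerate}
Then $\hat\kappa-\kappa=O_P(r_n)$. For $p\in(0,1)$ the set
\begin{align*}
I_n=\{\lambda:\mathcal C_n(\lambda)\le2B/\sqrt{pn}\}
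\end{align*}
contains $\kappa$ with probability at least $1-p$ for every $n$, and $\sup_{\lambda\in I_n}|\lambda-\kappa|=O_P(r_n)$. In both cases the bounds are uniform over the models in $\mathcal M(B,\gamma)$ that satisfy {\rm(H1)} with given $\alpha$ and $\omega$.
\end{theorem}
The rate $n^{-1/2}$ cannot be improved: take $Z=1$, $R$ Pareto and $\log U$ standard normal, which is a Gaussian linear regression.

\begin{remark}{\rm
The bound $B$ need not be known. Minimise $\sqrt n\,\mathcal C_n(\lambda)+B$, up to an error of one, over $\lambda$ and integers $B$. At the true $\kappa$ and a valid $B$ this expression is $O_P(1)$, so both terms are $O_P(1)$ at the minimiser. Since $\mathcal Q$ increases with $B$, the assertion on $I_n$ gives the same rate. In case (ii) an integer $\gamma$ can be selected in the same way.}
\end{remark}

\subsection{Asymptotic normality}
Let $\gamma=0$, and for convenience let the sample size be $2n$. We use the first half to construct an instrumental variable and apply it to the second half.

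Let $\mathcal S_m$ be the set of functions $s\mapsto\int z^s\nu(\rmd z)$, where $\nu$ is a real signed measure on $(0,B]$ with total variation at most $m$. From the first $n$ observations compute $\hat M$, $\hat L_\lambda$, $\hat\kappa$, $\hat g$, $\hat h$ and the convex set
\begin{align*}
\hat{\mathcal K}=\{\hat L_{\hat\kappa}f_1-\hat Mf_2:\ f_1,f_2\in\mathcal S_{\log n}\}\subset\mathbb H\;.
\end{align*}
Let $\hat\ell$ be $\hat M'\hat h$ minus its projection on the closure of $\hat{\mathcal K}$. For $x>0$ put
\begin{align*}
a(x)=\langle\hat\ell(s),x^s\hat h(s)\rangle\;,\qquad a_0(x)=\langle\hat\ell(s),x^s\hat g(s)\rangle\;.
\end{align*}
With all sums taken over $n<j\le2n$, define
\begin{align*}
\tilde\kappa&=\frac{\sum\{a(X_j)\log Y_j-a_0(X_j)\}}{\sum a(X_j)\log X_j}\;,\\
\hat\sigma_n^2&=\frac{\sum\{a(X_j)\log(Y_j/X_j^{\tilde\kappa})-a_0(X_j)\}^2}{\{\sum a(X_j)\log X_j\}^2}\;.
\end{align*}

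\begin{theorem}\label{th:clt}
Consider a fixed model in $\mathcal M(B,0)$ that satisfies {\rm(H0)} and $\var(\log U\mid X)>0$ almost surely. Then $(\tilde\kappa-\kappa)/\hat\sigma_n$ converges in distribution to a standard normal variable. Moreover, $\sqrt n\,\hat\sigma_n$ and its reciprocal are bounded in probability.
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}
Fix $\alpha>0$, which the estimators may now use. An \textit{envelope} is a nonincreasing function $\beta:[1,\infty)\to(0,\infty)$ that tends to zero. Let $\mathcal P(\beta)$ be the class of models (\ref{eq:model}) with $\kappa\in(0,1]$, $Z\ge1$, $\|\log Z\|_2\le3$, $\|\log U\|_2\le3$ and
\begin{align}\label{eq:vm}
\pr(R>x)=\exp\left(-\int_1^x\frac{\alpha(t)}t\,\rmd t\right)\;,\quad x\ge1\;,\qquad\alpha\le\alpha(t)\le\alpha+\beta(t)\;.
\end{align}
Thus $R\ge1$ is regularly varying, uniformly over the class. For a nondecreasing $w:[1,\infty)\to(0,\infty)$, let $\mathcal P(\beta,w)$ be the subclass on which $\pr(Z>z)\le e^{-w(z)}$ for all $z\ge1$.

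\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(i)] Suppose that $\liminf_{z\to\infty}\log w(z)/\log z>0$. Then there are $B,\gamma$ such that, for every envelope $\beta$ and every $\eta>0$, we have $\hat\kappa-\kappa=O_P(n^{-1/2+\eta})$ uniformly over $\mathcal P(\beta,w)$.
\item[(ii)] Otherwise there is an envelope $\beta$ such that, for every $\eta>0$,
\begin{align*}
\limsup_{n\to\infty}\ \inf_{\kappa_n}\ \sup_{\mathcal P(\beta,w)}\pr(|\kappa_n-\kappa|\ge n^{-\eta})\ge\frac12\;,
\end{align*}
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}
For example, $w(z)=z^c$ falls under (i) for every $c>0$, while the lognormal bound $w(z)=1+\log^2z$ falls under (ii). The next result shows that the non-extreme observations cannot be discarded.

\begin{theorem}\label{th:tail}
Let $\beta$ be an envelope with $\beta(x)=x^{-o(1)}$, for instance $\beta(x)=1/(1+\log x)$. For every $\eta>0$,
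\begin{align*}
\liminf_{n\to\infty}\ \inf_{\kappa_n}\ \sup_{\mathcal P(\beta),\ Z\le e}\pr(|\kappa_n-\kappa|\ge n^{-\eta})\ge\frac12\;,
\end{align*}
where the infimum is over the estimators that use only the pairs with $X_j>e$. The same holds for estimators that use only the pairs with the $k_n$ largest $X_j$, for any given $k_n=o(n)$.
\end{theorem}

\begin{remark}{\rm
The tail index behaves differently from $\kappa$. Put $\beta_n=\beta(n^{2/\alpha})$ and take $\alpha(t)=\alpha+\beta_n\ind{t\le n^{2/\alpha}}$ in (\ref{eq:vm}). This law has tail index $\alpha$ and is within $n^{-2}$ in total variation of the Pareto law with tail index $\alpha+\beta_n$. So an unknown $\alpha$ cannot be estimated uniformly faster than $\beta_n$, which may decrease arbitrarily slowly.

If $\kappa>0$ and $Z^\kappa U$ has all moments, the tail index of $Y$ is $\alpha/\kappa$. For bounded $Z$, the ratio of the two tail indices is therefore estimable at the rate $n^{-1/2}$, although neither index is.}
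\end{remark}

\section{Conditional tail distribution}\label{sec:cond}
In (\ref{eq:qs}) let $k\to\infty$ and $k/n\to0$, and let $\hat\alpha$ be any consistent estimator, such as the Hill estimator \cite{Mas}.

\begin{corollary}\label{cor:cond}
Assume the conditions of Theorem \ref{th:rate}, with $R$ regularly varying and $\kappa>0$. Then
\begin{align}\label{eq:oracle}
\sup_{y>0}|\hat T_n(y;\hat\kappa)-\hat T_n(y;\kappa)|=O_P(r_n\log n)\;.
\end{align}
If moreover $X$ has a continuous distribution, $x_n\to\infty$ and $r_n\log x_n\to0$, then
\begin{align}\label{eq:extrap}
\sup_{y>0}\left|\hat T_n(y/x_n^{\hat\kappa};\hat\kappa)-\pr(Y>y\mid X>x_n)\right|=o_P(1)\;.
\end{align}
\end{corollary}
\begin{proof}
The map $(v,q)\mapsto(e^v\wedge1)^q$ is Lipschitz on $\Rset\times[q_0,q_1]$ for $0<q_0<q_1$. With probability tending to one the retained $X_j$ exceed one, and $\log X_{n:n}=O_P(\log n)$. This proves (\ref{eq:oracle}).

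Given $X_{n:n-k}=x$, the $k$ retained pairs, in random order, are i.i.d.\ from the law of $(X,Y)$ given $X>x$. By Proposition \ref{prop:qs} and Chebyshev's inequality, $\hat T_n(y;\kappa)\to T(y)$ in probability. This convergence and the one in (\ref{eq:T}) are uniform in $y$, because the functions are monotone and $T$ decreases continuously from one to zero. Finally, $T$ is Lipschitz in $\log y$ and $(\hat\kappa-\kappa)\log x_n=o_P(1)$. This proves (\ref{eq:extrap}).
\end{proof}

If $k\le n^{1-\eta}$ for some $\eta>0$, the right side of (\ref{eq:oracle}) is $o_P(k^{-1/2})$. Any limit theorem at the rate $\sqrt k$ for known $\kappa$ then holds unchanged for estimated $\kappa$. For $\gamma=0$, (\ref{eq:extrap}) covers all levels with $\log x_n=o(\sqrt n)$, without a bias condition.

\section{Examples}\label{sec:ex}
\subsection{Bivariate $t$}
The second simulation model in \cite{KT} is $(X,Y)=R(|Z_1|,|Z_2|)$, where $(Z_1,Z_2)$ is Gaussian and $\alpha/R^2$ is chi-square. It belongs to $\mathcal M(B,1/2)$ for some $B$, with $Z=|Z_1|$, $U=|Z_2/Z_1|$ and $\kappa=1$. Theorem \ref{th:rate}(ii) applies, and the estimator uses neither normality nor the law of $R$. The theorem also covers $(R|Z_1|,R^\kappa|Z_2|)$ for any regularly varying $R$ with sub-Weibull reciprocal.

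\subsection{Stochastic volatility}\label{sec:sv}
The parametric rate does not require any mixing of the common factor.
\begin{proposition}\label{prop:ts}
Let $X_j=R_jZ_j$ and $Y_j=X_j^\kappa U_j$, where each $(R_j,Z_j,U_j)$ has the law of a fixed model in $\mathcal M(B,0)$ satisfying {\rm(H0)}. Assume that $(R_j)$ is stationary and ergodic. Assume also that, for some $l\ge1$, each $(Z_j,U_j)$ is independent of $\{R_i,\,i\le j;\ (Z_i,U_i),\,i\le j-l\}$. Then $\hat\kappa-\kappa=O_P(n^{-1/2})$.
\end{proposition}
Consider, as in \cite{KS}, the stationary volatility $R_{j+1}=R_j^\kappa E_{j+1}$, where $0<\kappa<1$ and the $E_j\ge1$ are i.i.d.\ and regularly varying. Let the $Z_j$ be i.i.d., positive, bounded and independent of $(E_j)$, with $\esp\log^2Z_j<\infty$. Set $X_j=R_jZ_j$ and $Y_j=X_{j+1}$. These pairs have equal marginals and are extremally independent. The proposition applies with $U_j=E_{j+1}Z_{j+1}Z_j^{-\kappa}$ and $l=2$.

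\section{Technical Details}\label{sec:tech}
We need two classical estimates. The first is a form of Hirschman's three lines theorem, and the second is the Milloux estimate for a slit disc.

\begin{lemma}\label{lem:harm}
\begin{enumerate}
\item[(a)] Let $f$ be analytic for $0<\re s<b$, and bounded and continuous on the closed strip. For $\sigma=\re s\in(0,b)$,
\begin{align*}
|f(s)|\le\frac{4|1+s|^2}{\sigma}\,\|f\|^{1-\sigma/b}\,\sup_t|f(b+it)|^{\sigma/b}\;.
\end{align*}
\item[(b)] Let $\Lambda\ge1$ and let $f$ be analytic for $|z|<r$, with $|f|\le C\Lambda$ on the disc and $|f|\le C$ on $(-r,0]$. Then $|f(z)|\le C\Lambda^{2\sqrt{|z|/r}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a bounded analytic function, $\log|f|$ is at most the integral of its boundary values against harmonic measure, and harmonic measure increases with the domain \cite[Section 4.3]{Ran}.

(a) Seen from $s$, the imaginary axis has harmonic measure $\theta=1-\sigma/b$ in the strip. Its density is at most the Poisson kernel of the half-plane, and this kernel is at most $H=2|1+s|^2/\sigma$ times the Cauchy density. By Jensen's inequality the axis contributes a factor of at most $(H\|f\|/\theta)^\theta$. It remains to note that $H\ge1$ and $\theta^{-\theta}\le2$.

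(b) In the slit disc the harmonic measure of the circle is $(4/\pi)\re\arctan\sqrt{z/r}$. This is at most $(4/\pi)\arctan\sqrt{|z|/r}\le2\sqrt{|z|/r}$.
\end{proof}

\subsection{A stability inequality}
Put $\Gamma_b=B(2b)^\gamma$. For $(g,h)\in\mathcal Q$, $b\ge1$ and $0\le\re s\le b$, the inequalities of Lyapunov and Cauchy--Schwarz give
\begin{align}\label{eq:growth}
|h(s)|\le\Gamma_b^b\;,\qquad|g(s)|\le B\Gamma_b^b\;,\qquad|\rho(-s)|\le\Gamma_b^b\;.
\end{align}

\begin{lemma}\label{lem:stab}
Consider a model in $\mathcal M(B,\gamma)$ and let $(g,h)\in\mathcal Q$. Let $G$ be analytic for $\re s>0$ and continuous for $\re s\ge0$. Assume that, for some $A\ge3$,
\begin{align}\label{eq:G}
|G(s)|\le A\,\Gamma_b^{2b}\qquad\text{whenever }b\ge1\text{ and }0\le\re s\le b\;.
\end{align}
\begin{enumerate}
\item[(i)] If $\gamma=0$ and {\rm(H0)} holds, then $\|M'h+\rho G\|\ge c$.
\item[(ii)] If {\rm(H1)} holds and $\eta\in(0,1)$, then $\|M'h+\rho G\|\ge\exp\{-C(\log A)^\eta\}$.
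\end{enumerate}
The constants do not depend on $h$, $G$ or $A$. Under {\rm(H1)} they depend only on $\alpha,\omega,B,\gamma,\eta$.
\end{lemma}
\begin{proof}
Put $F=M'h+\rho G$ and $u=\|F\|$. We may assume that $u\le1$. Since $|M'(it)|\le\esp|\log X|$, we then have $\|\rho G\|\le C$. Set
\begin{align*}
\Lambda=(\log A)^{6\alpha\gamma}\ge1\;,
\end{align*}
so that $\Lambda=1$ when $\gamma=0$. Under (H1), each moment $\esp R^\sigma$ with $0<\sigma<\alpha$ is bounded in terms of $\sigma$, $\alpha$ and $\omega$. This gives the stated uniformity in Steps 1--4.

\textit{Step 1: a bound on $G$ near $\alpha$.} We cannot divide by $\rho$, which may vanish. Instead we reflect it. Let $G^*(s)=G(s)\rho(-s)$. Since $\rho(-it)=\overline{\rho(it)}$, we have $\|G^*\|=\|\rho G\|\le C$. Apply Lemma \ref{lem:harm}(a) with $b=2\alpha+1+\log A$. By (\ref{eq:growth}) and (\ref{eq:G}), for $0<\sigma=\re s\le2\alpha$,
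\begin{align}\label{eq:Gstar}
|G^*(s)|\le C\,\frac{|1+s|^2}{\sigma}\,A^{\sigma/b}\,\Gamma_b^{3\sigma}\le C\Lambda\,\frac{|1+s|^2}{\sigma}\;.
\end{align}
By Jensen's inequality, $h(\alpha)$ and $h_0(\alpha)$ are at least $e^{-\alpha B}$, and $\rho(-\alpha)\ge e^{-\alpha\esp\log R}$. The functions $h(s)$, $h_0(s)$ and $\rho(-s)$ are bounded for $0\le\re s\le2\alpha$. Cauchy's estimate therefore gives a constant $r\in(0,\alpha/8)$ such that all three have modulus at least $c$ on
\begin{align*}
\Omega=\{s:|s-\alpha|\le2r\}\;.
\end{align*}
In particular, $|G|\le C\Lambda$ on $\Omega$.

Now fix $\tau\in(0,r/2)$ and put $\sigma_0=\alpha-\tau$. In case (ii) take $\tau$ so small that $12\alpha\gamma\sqrt{2\tau/r}\le\eta$.

\textit{Step 2: $F$ is small to the left of $\alpha$.} Let $f(s)=F(s)\rho(-s)/(1+s)^2$. This function is bounded and continuous for $0\le\re s\le\alpha-\tau/4$, and $\|f\|\le u$. On the line $\re s=\alpha-\tau/4$ we have
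\begin{align*}
|f(s)|\le\frac{|M'(s)h(s)\rho(-s)|+|\rho(s)G^*(s)|}{|1+s|^2}\le C\Lambda
\end{align*}
by (\ref{eq:Gstar}). Lemma \ref{lem:harm}(a) yields, with $\theta=\tau/(4\alpha)$,
\begin{align}\label{eq:F}
|F(s)|\le C\Lambda u^\theta\qquad\text{for }s\in\Omega\text{ with }\re s\le\alpha-\tau/2\;.
\end{align}
If $\Lambda u^\theta>1$, then $u>\Lambda^{-1/\theta}$ and the lemma holds. So assume that $\Lambda u^\theta\le1$.

\textit{Step 3: a better bound on $G$.} On the real segment $[\sigma_0-r,\sigma_0]$ we have $\rho\ge c$ by Jensen's inequality. Hence $|G|=|F-M'h|/\rho\le C$ there. Apply Lemma \ref{lem:harm}(b) to the disc $|s-\sigma_0|<r$, which lies in $\Omega$. We get
\begin{align*}
|G(s)|\le C\Lambda^{2\sqrt{2\tau/r}}\qquad\text{for }|s-\sigma_0|\le2\tau\;.
\end{align*}
On this smaller disc define
\begin{align*}
\Psi(s)=\int_{\sigma_0}^s\frac{G(z)}{h_0(z)h(z)}\,\rmd z\;.
\end{align*}
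Then $|\Psi|\le K$, where $K\ge1$ is a constant in case (i) and $K=C(\log A)^\eta$ in case (ii).

\textit{Step 4: upper bounds on Taylor coefficients.} Since $\rho=M/h_0$, we have $(Me^\Psi)'=e^\Psi F/h$ for $|s-\sigma_0|\le\tau/2$. By (\ref{eq:F}), on that disc
\begin{align*}
\left|M(s)-M(\sigma_0)e^{-\Psi(s)}\right|\le Ce^{2K}\Lambda u^\theta\;.
\end{align*}
Apply Cauchy's estimate to $e^{-\Psi}$ with radius $2\tau$, and to the difference with radius $\tau/2$. For every $m\ge0$,
\begin{align}\label{eq:coef}
\mu_m:=\frac{\tau^m}{m!}\,\esp[X^{\sigma_0}\log^mX]=\frac{\tau^mM^{(m)}(\sigma_0)}{m!}\le Ce^K2^{-m}+Ce^{2K}\Lambda u^\theta\,2^m\;.
\end{align}

\textit{Step 5: lower bounds on Taylor coefficients.} Under (H0), for every $z>1$,
\begin{align*}
\sum_{m\text{ even}}\mu_mz^m=\esp\left[X^{\sigma_0}\cosh(z\tau\log X)\right]=\infty\;.
\end{align*}
Therefore
\begin{align}\label{eq:big}
\mu_m>(3/4)^m
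\end{align}
for infinitely many even $m$. Under (H1), Chebyshev's inequality for $\log Z$ gives
\begin{align*}
\pr(\log X>t)\ge\tfrac34\,\pr(\log R>t+2B)\ge e^{-\alpha t-o(t)}\;.
\end{align*}
Taking $t=m/\tau$, we obtain for even $m$
\begin{align*}
\mu_m\ge\frac{m^m}{m!}\,e^{\sigma_0t}\,\pr(\log X>t)\ge\frac{m^me^{-m}}{m!}\,e^{-o(m)}=e^{-o(m)}\;.
\end{align*}
So under (H1), (\ref{eq:big}) holds for all even $m\ge m_0$, where $m_0$ depends only on $\alpha,\omega,B,\tau$.

Take the smallest even $m$ that satisfies (\ref{eq:big}) and $Ce^K2^{-m}\le\frac12(3/4)^m$. It is a constant in case (i), and $m\le CK$ under (H1). By (\ref{eq:coef}),
\begin{align*}
\Lambda u^\theta\ge c\,e^{-2K}(3/8)^m\;.
\end{align*}
Both assertions follow.
\end{proof}

\subsection{Proofs of Theorem \ref{th:rate} and Proposition \ref{prop:ts}}
\begin{proof}[Proof of Theorem \ref{th:rate}]
At $s=it$, the function $\hat L_\kappa h_0-\hat Mg_0$ is the average of the i.i.d.\ variables $X_j^s\{h_0(s)\log U_j-g_0(s)\}$. They are centered by (\ref{eq:id}) and have second absolute moment at most $4B^2$. Hence $\esp\,\mathcal C_n(\kappa)^2\le4B^2/n$. This proves the coverage of $I_n$ and shows that $\mathcal C_n(\hat\kappa)=O_P(n^{-1/2})$. In the same way
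\begin{align*}
\Delta_n:=\|\hat M-M\|+\|\hat M'-M'\|+\|\hat L_\kappa-L_\kappa\|
\end{align*}
satisfies $\esp\Delta_n\le C/\sqrt n$.

Fix $C_1>0$. Let $\lambda$ satisfy $\mathcal C_n(\lambda)<C_1/\sqrt n$, and put $\delta=\kappa-\lambda$. By (\ref{eq:id}) there is $(g,h)\in\mathcal Q$ with
\begin{align}\label{eq:basic}
\|\delta M'h+\rho(g_0h-h_0g)\|\le C_1/\sqrt n+(B+|\delta|)\Delta_n\;.
\end{align}
Suppose that $|\delta|\ge n^{-1/2}$. By (\ref{eq:growth}), $G=(g_0h-h_0g)/\delta$ satisfies (\ref{eq:G}) with $A=3B\sqrt n$. Lemma \ref{lem:stab}, with $\eta/2$ in place of $\eta$, bounds the left side of (\ref{eq:basic}) from below by $c_n|\delta|$. Here $c_n=c$ in case (i) and $c_n=\exp\{-C(\log n)^{\eta/2}\}$ in case (ii).

The event $\Delta_n\le c_n/2$ has probability tending to one. On it, for all such $\lambda$ simultaneously,
\begin{align*}
|\delta|\le\frac{2}{c_n}\left(\frac{C_1}{\sqrt n}+B\Delta_n\right)=O_P(r_n)\;.
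\end{align*}
As $C_1$ is arbitrary, this proves the assertions on $I_n$ and $\hat\kappa$. All constants are uniform under (H1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ts}]
Replace the law of $R$ by the empirical law of $R_1,\ldots,R_n$. Thus $\rho$, $M$ and $L_\kappa$ become $\rho_n(s)=n^{-1}\sum_jR_j^s$, $\rho_nh_0$ and $\rho_ng_0$. The three differences in $\Delta_n$ are now averages of $R_j^s\{Z_j^s-h_0(s)\}$, of its derivative in $s$, and of $R_j^s\{Z_j^s\log U_j-g_0(s)\}$. On the imaginary axis these summands are centered, have bounded second moments, and are uncorrelated at lags $l$ or more. So $\Delta_n$ and $\mathcal C_n(\kappa)\le B\Delta_n$ are $O_P(n^{-1/2})$.

Keep the number $\alpha$ of the true law. For $\gamma=0$, the proof of Lemma \ref{lem:stab} uses only the following facts about $R$: the bound $R\ge1/B$; an upper bound on $\esp\log R$, which fixes $r$ and $\tau$; an upper bound on $\esp R^{\alpha-\tau/8}$, which fixes the remaining constants; and (\ref{eq:big}) for one sufficiently large even $m$. Take each upper bound to be the true value plus one, and choose $m$ for the true law. By the ergodic theorem, the empirical law satisfies all these conditions with probability tending to one. The proof of Theorem \ref{th:rate}(i) now applies.
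\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}
\begin{proof}
Let $\mathcal K_m=\{\rho(g_0f_1-h_0f_2):f_1,f_2\in\mathcal S_m\}$. The closure $\mathcal V$ of $\bigcup_m\mathcal K_m$ is a linear subspace of $\mathbb H$. Let $\Pi$ be the orthogonal projection on it. The constant in Lemma \ref{lem:stab}(i) does not depend on $A$, so
\begin{align}\label{eq:dist}
\dist(M'h,\mathcal V)\ge c_0>0\qquad\text{for all }(g,h)\in\mathcal Q\;.
\end{align}
On the imaginary axis the functions $h$ are bounded by one and $B$-Lipschitz. Hence the functions $M'h$ form a relatively compact subset of $\mathbb H$. By Dini's theorem, $\dist(M'h,\mathcal K_m)\to\dist(M'h,\mathcal V)$ uniformly in $h$.

By Theorem \ref{th:rate}, the Hausdorff distance between $\hat{\mathcal K}$ and $\mathcal K_{\log n}$ is $O_P(n^{-1/2}\log n)$. So there is $v\in\mathcal V$ with
\begin{align*}
\hat\ell=M'\hat h-v+o_P(1)\;,\qquad\|M'\hat h-v\|\le\dist(M'\hat h,\mathcal V)+o_P(1)\;.
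\end{align*}
By Pythagoras' theorem $v=\Pi(M'\hat h)+o_P(1)$, that is,
\begin{align}\label{eq:ell}
\hat\ell=M'\hat h-\Pi(M'\hat h)+o_P(1)\qquad\text{in }\mathbb H\;.
\end{align}
In particular, with probability tending to one, $a$ and $a_0$ are bounded by a constant.

From now on expectations are conditional on the first half of the sample. For $j>n$ put $\zeta_j=a(X_j)\log U_j-a_0(X_j)$. Then
\begin{align*}
\tilde\kappa-\kappa=\frac{\sum\zeta_j}{\sum a(X_j)\log X_j}\;.
\end{align*}
By (\ref{eq:dist}) and (\ref{eq:ell}),
\begin{align}\label{eq:relevant}
\esp[a(X)\log X]=\langle\hat\ell,M'\hat h\rangle\ge c_0^2+o_P(1)\;.
\end{align}
Next, $\esp\zeta_j=\langle\hat\ell,\rho(g_0\hat h-h_0\hat g)\rangle$. The second argument belongs to $\mathcal V$, and its norm is $O_P(n^{-1/2})$ by (\ref{eq:basic}) and Theorem \ref{th:rate}. Since $\Pi\hat\ell=o_P(1)$, we get $\esp\zeta_j=o_P(n^{-1/2})$.

By (\ref{eq:relevant}) and the Cauchy--Schwarz inequality, $\esp a(X)^2\ge c$ with probability tending to one. As $a$ is bounded and $\var(\log U\mid X)>0$ almost surely, it follows that
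\begin{align*}
\var\,\zeta_j\ge\esp[a(X)^2\var(\log U\mid X)]\ge c
\end{align*}
with probability tending to one. Finally, $|\zeta_j|\le C(1+|\log U_j|)$ and $|a(X_j)\log X_j|\le C|\log X_j|$. These square integrable bounds give Lindeberg's condition for $\sum\zeta_j$, and the weak law of large numbers for the other sums in $\tilde\kappa$ and $\hat\sigma_n^2$. The theorem follows from Slutsky's lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{th:sharp} and \ref{th:tail}}
Both lower bounds come from one construction. If multiplication by $t$ acts on the density of $\log R$ as a convolution, then a change of $\kappa$ can be absorbed in the law of $(Z,U)$.

Fix $\eta\in(0,1)$ and put
\begin{align*}
\delta=n^{-\eta}\;,\qquad J=\lceil4/\eta\rceil\;,\qquad t_n=(2/\alpha)\log n\;.
\end{align*}
In the next lemma $n$ runs through an infinite set of integers, and $\varphi$, $\nu_m$ and $D$ may depend on $n$.

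\begin{lemma}\label{lem:two}
Let $\varphi$ be a probability density that vanishes on $(-\infty,0)$ and is positive, continuous and piecewise $C^1$ on $[0,\infty)$. Assume that
\begin{align}\label{eq:phi}
-\varphi'/\varphi\ge\alpha\ \text{ on }[0,\infty)\;,\qquad-\varphi'/\varphi\le\alpha+\beta(n^{2/\alpha})\ \text{ on }[0,t_n]\;.
\end{align}
Let $\nu_1,\ldots,\nu_J$ be signed measures on $[0,D]$. Assume that $D$ and their total variations are at most $n^{o(1)}$, and that
\begin{align}\label{eq:conv}
t^m\varphi(t)=(\varphi*\nu_m)(t)\;,\qquad t\ge D\;,\quad1\le m\le J\;.
\end{align}
Then for large $n$ there are two models in $\mathcal P(\beta)$, with $\kappa=1-\delta$ and $\kappa=1$, in both of which $Z\le e^{JD}$ and $\pr(Z>1)\le\sqrt\delta$. The two laws of $(X,Y)$, restricted to $\{X>e^{JD}\}$, differ by $O(n^{-2})$ in total variation. If (\ref{eq:conv}) holds for all real $t$, this bound holds for the unrestricted laws.
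\end{lemma}
\begin{proof}
Write $\sum_m|\nu_m|=K\pi$, where $\pi$ is a probability measure and $K\le n^{o(1)}$. Let
\begin{align*}
Q=c_*\sum_{j=0}^J\delta^{j/2}\pi^{*j}\;,\qquad Q_-=c_*\sum_{j=0}^{J-1}\delta^{j/2}\pi^{*j}\;,
\end{align*}
where $c_*$ makes $Q$ a probability measure. Then $Q$ lives on $[0,JD]$ and $Q((0,\infty))\le\sqrt\delta$. The measure $Q-Q_-$ has mass at most $n^{-2}$, and $|\nu_m*Q_-|\le K\delta^{-1/2}Q$.

Let $p$ be the standard logistic density. It satisfies $|p^{(m)}|\le C_mp$ and $\int p^{(m)}=0$ for $m\ge1$. Define
\begin{align*}
Q_1(\rmd z,\rmd y)&=Q(\rmd z)\,p(y)\,\rmd y\;,\\
Q_0(\rmd z,\rmd y)&=Q_1(\rmd z,\rmd y)+\sum_{m=1}^J\frac{(-\delta)^m}{m!}(\nu_m*Q_-)(\rmd z)\,p^{(m)}(y)\,\rmd y\;.
\end{align*}
We have $|Q_0-Q_1|\le CK\sqrt\delta\,Q_1\le Q_1$ for large $n$. Hence $Q_0$ is a probability measure with first marginal $Q$, and $Q_0\le2Q_1$.

Let $\xi$ have density $\varphi$. In model $i\in\{0,1\}$, let $(\zeta,W)$ have law $Q_i$ and be independent of $\xi$. Put $x=\xi+\zeta$ and $y=i\delta\xi+W$. In model 1 the density of $(x,y)$ is
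\begin{align*}
\int\varphi(x-z)\,p(y-\delta(x-z))\,Q(\rmd z)\;.
\end{align*}
Expand $p$ to order $J$. The remainder has $L^1$ norm at most $C\delta^{J+1}\esp\xi^{J+1}$, and $\esp\xi^m\le m!/\alpha^m$ by (\ref{eq:phi}). In the terms of order $m\ge1$ replace $Q$ by $Q_-$. Up to $O(n^{-2})$ in $L^1$, the density becomes
\begin{align*}
(\varphi*Q)(x)\,p(y)+\sum_{m=1}^J\frac{(-\delta)^m}{m!}\,\big((t^m\varphi)*Q_-\big)(x)\,p^{(m)}(y)\;.
\end{align*}
Since $Q_-$ lives on $[0,(J-1)D]$, (\ref{eq:conv}) shows that this equals the density in model 0 for $x\ge JD$. It does so for all $x$ if (\ref{eq:conv}) holds for all $t$.

Now replace $\varphi(t)$ by $\varphi(t_n)e^{-\alpha(t-t_n)}$ for $t>t_n$, and renormalise. This changes both laws by $O(n^{-2})$, because $\pr(\xi>t_n)\le n^{-2}$ and $\varphi(t_n)\le\pr(\xi>t_n-1)\le e^\alpha n^{-2}$. The new hazard rate of $\xi$ lies in $[\alpha,\alpha+\beta(n^{2/\alpha})]$ up to $t_n$ and equals $\alpha$ afterwards. So $R=e^\xi$ satisfies (\ref{eq:vm}).

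Finally set $Z=e^\zeta$, $X=e^x$ and $Y=X^{1-\delta}e^y$. Then model $i$ has the form (\ref{eq:model}), with $\kappa=1-\delta+i\delta$ and $\log U=W-i\delta\zeta$. The second moment of $W$ is at most twice that of the logistic law, hence less than $7$, and $\|\zeta\|_2\le JD\delta^{1/4}\to0$. Both models therefore belong to $\mathcal P(\beta)$ for large $n$.
\end{proof}

If the laws of one observation differ by $O(n^{-2})$, the laws of the sample differ by $O(1/n)$. Under one of the two models, any estimator then errs by at least $\delta/2$ with probability at least $1/2-o(1)$. Since $\eta$ is arbitrary, it remains to construct $\varphi$ and the $\nu_m$.

\begin{proof}[Proof of Theorem \ref{th:sharp}]
In case (i), $\mathcal P(\beta,w)\subset\mathcal M(B,\gamma)$ for some $B,\gamma$ depending on $w$, and (H1) holds with $\omega(t)=\int_0^t\beta(e^v)\,\rmd v$. So Theorem \ref{th:rate} applies.

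In case (ii) we may replace $w(z)$ by $w(z)\vee\log z$, which only shrinks the class. There are $z_i\to\infty$ with $\log w(z_i)=o(\log z_i)$. We work along $n=n_i=\lceil\exp(w(z_i)^2)\rceil$ and put $S=S_i=(\log z_i\cdot\log\log n_i)^{1/2}$. Then
\begin{align}\label{eq:scales}
\log\log n=o(S)\;,\qquad S=o(\log z_i)\;,\qquad\log z_i\le w(z_i)\le\sqrt{\log n}\;.
\end{align}

Let $\mathsf d$ be the Dickman function. It vanishes on $(-\infty,0)$, equals one on $[0,1]$, is positive and continuous on $[0,\infty)$, and satisfies $v\,\mathsf d(v)=\int_{v-1}^v\mathsf d$ for all real $v$. We use the known bound $0\le-\mathsf d'(v)/\mathsf d(v)\le C\log(2+v)$ for $v>1$, see \cite[Lemma 1]{Hil}. Take
\begin{align*}
\varphi(t)\propto e^{-\alpha t}\,\mathsf d(t/S)\;,\qquad\nu_1(\rmd t)=e^{-\alpha t}\ind{0\le t\le S}\,\rmd t\;.
\end{align*}
The integral equation for $\mathsf d$ says that $t\varphi=\varphi*\nu_1$ on $\Rset$. Define $\nu_{m+1}=\nu_1*\nu_m+t\nu_m$. By induction $t^m\varphi=\varphi*\nu_m$ on $\Rset$. Each $\nu_m$ is a positive measure on $[0,mS]$, with mass $\int t^m\varphi\le m!/\alpha^m$. So (\ref{eq:conv}) holds for all $t$, with $D=JS$.

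For large $i$, on $[0,t_n]$ we have
\begin{align*}
0\le-\varphi'/\varphi-\alpha\le b_i:=C\log(2+t_{n_i})/S_i\;,
\end{align*}
and $b_i\to0$ by (\ref{eq:scales}). Thus $\beta(x)=\sup\{b_i:n_i^{2/\alpha}\ge x\}$ is an envelope for which (\ref{eq:phi}) holds. It does not depend on $\eta$.

By (\ref{eq:scales}), for large $i$ the two models of Lemma \ref{lem:two} satisfy $Z\le e^{J^2S}\le z_i$ and $\pr(Z>1)\le n^{-\eta/2}\le e^{-w(z_i)}$. Since $w$ is nondecreasing, they belong to $\mathcal P(\beta,w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
Put $d=J^{-2}$, $D=Jd$ and
\begin{align*}
N=1+\frac{1+t_n/d}{d\,\beta(n^{2/\alpha})}=n^{o(1)}\;.
\end{align*}
With $\Gamma$ denoting the gamma function, take
\begin{align*}
\varphi(t)\propto\frac{e^{-\alpha t}N^{t/d}}{\Gamma(N+t/d+1)}\;,\qquad t\ge0\;.
\end{align*}
Since $\log v\le\Gamma'(v+1)/\Gamma(v+1)\le\log(v+1)$, we have $0\le-\varphi'/\varphi-\alpha\le(1+t/d)/(dN)$. This gives (\ref{eq:phi}). For $0\le j\le J$ and $t\ge D$,
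\begin{align*}
N^je^{-\alpha jd}\,\varphi(t-jd)=\varphi(t)\prod_{l=0}^{j-1}(N+t/d-l)\;.
\end{align*}
For $m\le J$, the polynomial $t^m$ is a linear combination of the products on the right with $j\le m$, and the coefficients are $O(N^m)$. Hence (\ref{eq:conv}) holds with measures $\nu_m$ on $\{0,d,\ldots,md\}$ of total variation $O(N^{2J})=n^{o(1)}$.

Since $JD=1$, Lemma \ref{lem:two} gives two models with $Z\le e$ whose laws differ by $O(n^{-2})$ on $\{X>e\}$. Replace every observation with $X\le e$ by a fixed symbol. The two censored laws then differ by $O(n^{-2})$, which proves the first assertion.

On $\mathcal P(\beta)$ we have $\pr(X>e)\ge e^{-\alpha-\beta(1)}$. So the $k_n=o(n)$ largest $X_j$ all exceed $e$ with probability tending to one, uniformly over the class. The second assertion follows from the first.
\end{proof}

\section{Additional comments and future research}\label{sec:comments}
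\begin{enumerate}
\item The representation (\ref{eq:model}) is assumed for the whole distribution, and not only for its tail. This structural assumption takes the place of a second order condition. Theorem \ref{th:tail} shows that the fast rates do rely on the non-extreme observations.
\item For a vector $(X,Y_1,\ldots,Y_d)$ with $Y_i=X^{\kappa_i}U_i$, the results apply to each coordinate. For real valued $Y_i$ with $\log|U_i|$ square integrable, they apply to $|Y_i|$.
\item Theorem \ref{th:sharp} establishes sharpness of the condition on $Z$. We have not shown that the condition on $1/R$ is sharp, nor that the factor $\exp\{(\log n)^\eta\}$ is needed. Asymptotic normality is proved only for $\gamma=0$, and we make no claim of efficiency.
\item The set $\mathcal Q$ is convex, so $\mathcal C_n(\lambda)$ is the value of a convex problem for each $\lambda$. The constants in Lemma \ref{lem:stab} may be large, and we have not studied the finite sample behaviour numerically.
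\item It would be of interest to include a location normalisation as in \cite{HT}, and to allow unknown monotone transformations of the marginals.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BS} B. Basrak and J. Segers. Regularly varying multivariate time series. \textit{Stochastic Process. Appl.}, 119:1055--1080, 2009.
\bibitem{BR} P. J. Bickel and Y. Ritov. Efficient estimation in the errors in variables model. \textit{Ann. Statist.}, 15:513--540, 1987.
\bibitem{Bre} L. Breiman. On some limit theorems similar to the arc-sin law. \textit{Theory Probab. Appl.}, 10:323--331, 1965.
\bibitem{Cha} G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. \textit{J. Econometrics}, 32:189--218, 1986.
\bibitem{EOW} S. Engelke, T. Opitz and J. Wadsworth. Extremal dependence of random scale constructions. \textit{Extremes}, 22:623--666, 2019.
\bibitem{FS} A.-L. Foug\`eres and P. Soulier. Estimation of conditional laws given an extreme component. \textit{Extremes}, 15:1--34, 2012.
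\bibitem{GLL} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \textit{Ann. Statist.}, 50:303--323, 2022.
\bibitem{HR} J. E. Heffernan and S. I. Resnick. Limit laws for random vectors with an extreme component. \textit{Ann. Appl. Probab.}, 17:537--571, 2007.
\bibitem{HT} J. E. Heffernan and J. A. Tawn. A conditional approach for multivariate extreme values. \textit{J. R. Stat. Soc. Ser. B}, 66:497--546, 2004.
\bibitem{Hil} A. Hildebrand. On the number of positive integers $\le x$ and free of prime factors $>y$. \textit{J. Number Theory}, 22:289--307, 1986.
\bibitem{KKP} C. Kl\"uppelberg, G. Kuhn and L. Peng. Estimating the tail dependence function of an elliptical distribution. \textit{Bernoulli}, 13:229--251, 2007.
\bibitem{KS} R. Kulik and P. Soulier. Heavy tailed time series with extremal independence. \textit{Extremes}, 18:273--299, 2015.
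\bibitem{KT} R. Kulik and Z. Tong. Multivariate tail estimation: conditioning on an extreme event. arXiv:1502.07189, 2015.
\bibitem{KT2} R. Kulik and Z. Tong. Estimation of the expected shortfall given an extreme component under conditional extreme value model. \textit{Extremes}, 22:29--70, 2019.
\bibitem{Mas} D. M. Mason. Laws of large numbers for sums of extreme values. \textit{Ann. Probab.}, 10:754--764, 1982.
\bibitem{Ran} T. Ransford. \textit{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Rei} O. Reiers{\o}l. Identifiability of a linear relation between variables which are subject to error. \textit{Econometrica}, 18:375--389, 1950.
\bibitem{XLTK} G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach to blind channel identification. \textit{IEEE Trans. Signal Process.}, 43:2982--2993, 1995.
\end{thebibliography}

\end{document}
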